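# Poncelet Formations of Reduced Attitudes on Rings without Rotational Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-reversed consensus over a ring arranges reduced attitudes into two antipodal groups when the number of agents is even, and into a regular polygon on a great circle when it is odd. This paper asks what remains of this parity rule when rotational symmetry is broken by a symmetric positive definite gain matrix. Both undirected and directed rings of $n\ge3$ agents are treated. Provided the third largest eigenvalue of the gain avoids finitely many explicit thresholds, almost every trajectory approaches an antipodal formation or a one-parameter family of Poncelet polygons on a principal great circle. The thresholds decide exactly which families are stable. The polygons are static on the undirected ring and circulate periodically on the directed ring, even when the gain has no continuous symmetry. Parity alone determines the almost global outcome for every $n\ge 3$ if and only if the second and third largest eigenvalues coincide.

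## 1 Introduction

The pointing direction of a rigid body, called its reduced attitude, is a point of the sphere $\mathcal S^2$. Because the sphere is compact, agents that merely repel their neighbors can settle into a formation that appears nowhere in their control law. Song, Markdahl, Zhang, Hu and Hong [1] showed this for the ring. An even number of agents form two antipodal groups. An odd number spread evenly over a great circle, and this polygon rotates if the ring is directed. They proved almost global convergence for the undirected ring and local stability for the directed ring.

This approach was later used to generate regular polyhedra [2,3]. On undirected graphs, almost global convergence is known for consensus [4] and for polarization with structurally balanced signs [5]. Less symmetric hypersurfaces are also considered in [5], with local results. On general directed graphs, almost global consensus can fail, as shown in discrete time in [6].

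The protocol of [1] commutes with all rotations. There, the invariance accounts for the neutral directions of the formations, and the motion of the directed ring is itself a rotation. This suggests a question: *which parts of the parity rule are due to the ring, and which to the symmetry?* To separate the two, we replace the scalar gain by a symmetric positive definite matrix $K$. One might expect the odd polygon to be pinned to the axes of $K$, to bend out of its plane, or to stop moving. None of this happens, but on long rings a different property is lost.

Let $a\ge b\ge c$ be the largest eigenvalues of $K$, and let $n\ge3$. We prove the following on every sphere of dimension at least two, for both orientations of the ring.

1. The regular polygon becomes a family of Poncelet polygons, inscribed in a great circle and circumscribed about a fixed ellipse. There is such a family $\mathcal M_m$ for each $0<m<n/2$ of the same parity as $n$. The directed ring runs through it periodically (Lemma 4.1).
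2. The antipodal formation for even $n$, and $\mathcal M_1$ for odd $n$, are always asymptotically stable. For $m\ge2$, the family $\mathcal M_m$ is asymptotically stable if $c<c_m$ and unstable if $c>c_m$, where $c_m(a,b,n)$ is given by elliptic integrals (Theorem 4.7).
3. If $c$ is none of the thresholds $c_m$, $m\ge2$, these stable formations attract almost every initial state (Theorem 5.4).

In particular, the parity rule holds almost globally for all ring sizes exactly when $b=c$ (Corollary 5.5).

The closest results outside control theory concern spin chains, since the equilibria of the undirected ring are the stationary states of the classical XYZ Heisenberg ring. Its elliptic solutions are due to Granovskii and Zhedanov [7]; see also [9]. The stationary equation is integrable, as shown by Moser and Veselov [8]. Bhowmick, Bulchandani and Ho [10] study the linear stability of particular elliptic states under conservative spin dynamics. Coplanarity of ground states for isotropic couplings is shown in [11].

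The elliptic solutions are therefore not new. To our knowledge, the classification of all stable states and the almost global dynamics for general $K$ are new. The main step splits the Hessian into scalar Jacobi operators. It uses a discrete version of Moser's isospectral matrix [12], whose eigenvectors play the role of the normals to confocal quadrics.

Section 2 collects preliminaries and Section 3 formulates the problem. Section 4 classifies the stable formations, and Section 5 proves almost global convergence. Examples and conclusions follow in Sections 6 and 7.

## 2 Notations and preliminaries

Throughout, $n\ge3$, $d\ge2$, and $\mathcal S^d$ is the unit sphere of $\mathbb R^{d+1}$. Reduced attitudes correspond to $d=2$. A compact invariant set is *almost globally stable* if it is asymptotically stable and attracts all initial states outside a set of measure zero.

A sequence $(f_i)_{i\in\mathbb Z}$ has *multiplier* $\zeta$ if $f_{i+n}=\zeta f_i$. It is *periodic* if $\zeta=1$ and *antiperiodic* if $\zeta=-1$. Given a positive periodic sequence $(\lambda_i)$ and $\sigma>0$, consider the recurrence

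$$\sigma(f_{i-1}+f_{i+1})=\lambda_if_i \tag{1}$$

and the quadratic form

$$L_\sigma(f)=\sum_{i=1}^n\big(\lambda_i|f_i|^2-2\sigma\operatorname{Re}\bar f_if_{i+1}\big).$$

In the variables $\sqrt{\lambda_i}f_i$, equation (1) is the eigenvalue equation of a periodic Jacobi matrix with zero diagonal, at the eigenvalue $s=1/\sigma$. The monodromy matrix $(f_0,f_1)\mapsto(f_n,f_{n+1})$ has determinant one, and its trace $\Delta(s)$ is a polynomial in $s$. Put $E=\{s\in\mathbb R:|\Delta(s)|\le2\}$, and let $\nu_E$ be the logarithmic equilibrium measure of $E$. The following is standard Floquet theory [14, Ch. 5].

**Lemma 2.1.** *There are numbers $0<\sigma_+<\sigma_-$ with these properties.*

*(i) On periodic sequences, $L_\sigma\ge0$ if and only if $\sigma\le\sigma_+$. On antiperiodic sequences, $L_\sigma\ge0$ if and only if $\sigma\le\sigma_-$. In each case the form is definite exactly when the inequality is strict. If $L_\sigma\ge0$ on the sequences with some multiplier of modulus one, then $\sigma\le\sigma_-$.*

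*(ii) For $0<\sigma\le\sigma_-$, equation (1) has a nonzero periodic solution only at $\sigma=\sigma_+$. That solution is unique up to scale.*

*(iii) The set $E=-E$ is the closure of $\{|\Delta|<2\}$. Its maximum is $1/\sigma_+$, and $\nu_E([1/\sigma_-,1/\sigma_+])=1/n$.*

We write $\sigma_\epsilon$ for $\sigma_\pm$ when $\epsilon=\pm1$.

If $E\subsetneq E'$ are finite unions of nondegenerate compact intervals, then $\nu_E$ is the balayage of $\nu_{E'}$ onto $E$ [15, Thm. IV.1.6]. Harmonic measure charges every subinterval of $E$, so

$$\nu_{E'}(I)<\nu_E(I)\quad\text{for each Borel set }I\subset E\text{ containing an interval.} \tag{2}$$

Finally, $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ are the Jacobi functions of modulus $k\in[0,1)$, and $Q$ is their quarter period. We use the addition formula [16, Ch. 22]

$$\operatorname{cn}u\operatorname{cn}v+\operatorname{dn}(u-v)\operatorname{sn}u\operatorname{sn}v=\operatorname{cn}(u-v). \tag{3}$$

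## 3 Problem formulation and control design

### 3.1 Control law and closed-loop system

**Assumption 3.1.** The inter-agent graph is an undirected ring, $\mathcal N_i=\{i-1,i+1\}$, or a directed ring, $\mathcal N_i=\{i+1\}$, with indices modulo $n$. The gain $K$ is symmetric positive definite, and its three largest eigenvalues are $a\ge b\ge c$.

This assumption is in force throughout. The states $\Gamma_i\in\mathcal S^d$ obey

$$\dot\Gamma_i=-(I-\Gamma_i\Gamma_i^T)\sum_{j\in\mathcal N_i}K\Gamma_j. \tag{4}$$

For $d=2$ this is produced by the angular velocity $\omega_i=-\sum_{j\in\mathcal N_i}\Gamma_i\times K\Gamma_j$, and $K=I$ gives the law of [1]. The matrix $K$ is fixed in the inertial frame, so it represents an anisotropy common to all agents.

Set $x_i=(-1)^i\Gamma_i$ for $i\in\mathbb Z$. This sequence has multiplier $\epsilon=(-1)^n$, and we use $x$ as the state. Define $P_i=I-x_ix_i^T$ and

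$$h_i=x_i^TKx_{i+1},\qquad \lambda_i=h_{i-1}+h_i,\qquad V(x)=\sum_{i=1}^nh_i,$$

$$p_i=P_iKx_{i+1},\qquad q_i=P_iKx_{i-1},\qquad g_i=p_i+q_i.$$

Then $g=\operatorname{grad}V$. System (4) reads $\dot x=g$ on the undirected ring and $\dot x=p$ on the directed ring. The critical set $\mathcal D=\{g=0\}$ is described by

$$K(x_{i-1}+x_{i+1})=\lambda_ix_i. \tag{5}$$

A tangent vector is a sequence $\xi_i\in T_i=x_i^\perp$ with multiplier $\epsilon$. Inner products are summed over one period. Let $B_i:T_{i+1}\to T_i$ be the restriction of $P_iK$, and put $(B\xi)_i=B_i\xi_{i+1}$ and $(\Lambda\xi)_i=\lambda_i\xi_i$. The negative of the Hessian of $V$ is

$$H=\Lambda-B-B^T.$$

The directed ring is not a gradient system, but it has the same Lyapunov function as the undirected one.

**Lemma 3.2.** *We have $\dot V=\|g\|^2$ on the undirected ring and $\dot V=\frac12\|g\|^2$ on the directed ring. Every trajectory approaches $\mathcal D$ and satisfies $\int_0^\infty\|g\|\,dt<\infty$. On $\mathcal D$ we have $Hp=0$.*

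*Proof.* The identities

$$\|p_i\|^2=\|Kx_{i+1}\|^2-h_i^2,\qquad \|q_{i+1}\|^2=\|Kx_i\|^2-h_i^2 \tag{6}$$

give $\|p\|=\|q\|$, and hence $\langle g,p\rangle=\frac12\|g\|^2$. This proves the formulas for $\dot V$, and LaSalle's principle gives convergence to $\mathcal D$. Differentiating $\langle g,p\rangle=\frac12\|g\|^2$ at a point of $\mathcal D$ gives $Hp=0$.

Let $V^*$ be the limit of $V$ along a trajectory. The Łojasiewicz gradient inequality [17], applied near the compact set $\mathcal D\cap\{V=V^*\}$, gives $(V^*-V)^\alpha\le C\|g\|$ for large $t$ and some $\alpha<1$. Thus $\|g\|$ is eventually bounded by a constant times $-\frac d{dt}(V^*-V)^{1-\alpha}$, which is integrable. ∎

Since $V$ is a polynomial on an algebraic manifold, it has finitely many critical values.

**Lemma 3.3.** *Let $x$ satisfy (5), and put $\ell_i=x_i^TK^{-1}x_{i+1}$. If $\lambda_i\ne0$, then $\ell_{i-1}=\ell_i$ has the sign of $\lambda_i$. If $\lambda_i=0$, then $\ell_{i-1}=-\ell_i$. The kernel of $B_i$ has dimension at most one, and it is trivial if $\ell_i\ne0$.*

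*Proof.* Take the inner product of $x_{i-1}+x_{i+1}=\lambda_iK^{-1}x_i$ with $x_{i+1}-x_{i-1}$ and with $K^{-1}x_i$. This gives

$$\lambda_i(\ell_i-\ell_{i-1})=0,\qquad \ell_{i-1}+\ell_i=\lambda_i\|K^{-1}x_i\|^2.$$

A vector in $\ker B_i$ is parallel to $K^{-1}x_i$ and orthogonal to $x_{i+1}$. ∎

### 3.2 The formations

For $0<\sigma<b$ define

$$k^2=\frac{a^2-b^2}{a^2-\sigma^2},\qquad \delta=\int_0^{\arccos(\sigma/a)}\frac{d\phi}{\sqrt{1-k^2\sin^2\phi}},\qquad \rho(\sigma)=\frac{\delta}{2Q}. \tag{7}$$

Then $0<\delta<Q$, $\operatorname{cn}\delta=\sigma/a$ and $\operatorname{dn}\delta=b/a$. The next lemma is proved in the Appendix.

**Lemma 3.4.** *The function $\rho$ is a decreasing bijection from $(0,b)$ onto $(0,\frac12)$.*

Let
$$\mathcal I_n=\{m\in\mathbb Z:\ 0\le m<n/2,\ m\equiv n \ (\mathrm{mod}\ 2)\}.$$
Let $e_1,e_2$ be any orthonormal eigenvectors of $K$ for $a,b$, and write

$$\gamma(u)=\operatorname{sn}u\;e_1+\operatorname{cn}u\;e_2 .$$

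For $m\in\mathcal I_n$ with $m\ge1$, put $\sigma_m=\rho^{-1}(m/n)$ and take $k,\delta$ from (7) at $\sigma=\sigma_m$. The *Poncelet formation* of index $m$ is

$$\mathcal M_m=\{x:\ x_i=\gamma(u+i\delta)\ \text{for all } i\},$$

where $u$ ranges over $\mathbb R$ and $(e_1,e_2)$ over all such pairs. For even $n$, the *antipodal formation* $\mathcal M_0$ consists of the states $x_i\equiv e_1$. When $K=I$, the sets $\mathcal M_0$ and $\mathcal M_1$ are the two formations of [1].

*Anisotropic formation problem:* find all stable formations of (4), and decide for which $K$ and $n$ the formation selected by parity, $\mathcal M_0$ or $\mathcal M_1$, is almost globally stable.

## 4 Poncelet formation

We first study critical points in the plane of $e_1,e_2$. We then show that, away from the thresholds, all other critical points have an unstable direction.

Call $x\in\mathcal D$ *principal* if all $\lambda_i>0$ and $x_i=y_ie_1+z_ie_2$ for some pair $e_1,e_2$ as above. By Lemma 3.3,

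$$\sigma^*=ab\,\ell_i=b\,y_iy_{i+1}+a\,z_iz_{i+1}$$

is then positive and independent of $i$. The unit tangents $\tau_i=z_ie_1-y_ie_2$ satisfy $\tau_i^TK\tau_{i+1}=\sigma^*$.

**Lemma 4.1.** *The principal points with $\sigma^*<b$ are exactly the points of the sets $\mathcal M_m$, $m\ge1$, and $\sigma^*=\sigma_m$ on $\mathcal M_m$. At such a point:*

*(i) every chord $\Gamma_{i-1}\Gamma_{i+1}$ is tangent to the ellipse $\{v_1e_1+v_2e_2:\ b^2v_1^2+a^2v_2^2=\sigma_m^2\}$;*

*(ii) the directed ring remains in $\mathcal M_m$ and moves according to $\dot u=\sqrt{a^2-\sigma_m^2}$.*

*Proof.* Fix $\sigma\in(0,b)$. By (3), the distinct points $\gamma(u\pm\delta)$ are the intersections of the unit circle with the line

$$b\operatorname{sn}u\;v_1+a\operatorname{cn}u\;v_2=\sigma. \tag{8}$$

Their sum is therefore a positive multiple of the normal $K^{-1}\gamma(u)$, while neither point is itself parallel to that normal. In particular, $x_i=\gamma(u+i\delta)$ solves (5) with $\lambda_i>0$ and $\sigma^*=\sigma$.

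Conversely, let $x$ be principal with $\sigma^*=\sigma$, and write $x_i=\gamma(u_i)$. Both $x_{i-1}$ and $x_{i+1}$ lie on the line (8) with $u=u_i$, and (5) forces them to be distinct. Hence $x_i=\gamma(u\pm i\delta)$. Replacing $e_1$ by $-e_1$ removes the minus sign. The sequence has multiplier $\epsilon$ exactly when $n\delta=2mQ$ with $(-1)^m=\epsilon$, that is, when $\sigma=\sigma_m$.

The lines (8) and their reflections in the origin are tangent to the stated ellipse, which proves (i).

For (ii), note that $p_i=(\tau_i^TKx_{i+1})\tau_i$. Expanding $K\tau_i$ in the orthonormal basis $x_{i+1},\tau_{i+1}$ gives

$$(\tau_i^TKx_{i+1})^2=a^2z_i^2+b^2y_i^2-\sigma^2=(a^2-\sigma^2)\operatorname{dn}^2u_i .$$

The coefficient $\tau_i^TKx_{i+1}$ is positive at $u_i=0$, hence for all $u_i$. Since $\gamma'(u_i)=\operatorname{dn}u_i\;\tau_i$, the claim follows. ∎

For odd $n$, the polygon $\Gamma_0,\Gamma_2,\Gamma_4,\dots$ visits every agent and winds $m$ times around the ellipse. The freedom to choose $u$ is Poncelet's porism.

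The next lemma is a case of the known relation between Neumann-type systems and finite-gap operators [12]. We give a direct proof. For $0<\sigma<b$, let

$$E(\sigma)=\{s:\ |s|\le1/a\ \text{ or }\ 1/b\le|s|\le1/\sigma\}.$$

**Lemma 4.2.** *At a principal point, $E$ is the closure of the set of $s=\pm1/\sigma$ for which*

$$(\sigma^2-\sigma^{*2})(\sigma^2-a^2)(\sigma^2-b^2)>0.$$

*In particular, if $\sigma^*<b$, then $E=E(\sigma^*)$ and $\sigma_+=\sigma^*$. If $\sigma^*\ge b$, then $\sigma_+\ge b$. If $\sigma^*=b$, then $\sigma_+=a$.*

*Proof.* Let $\sigma\notin\{a,b,\sigma^*\}$. On the plane of $e_1,e_2$, put

$$R=(K^2-\sigma^2I)^{-1},\qquad U_i=x_i^TRx_i,\qquad Y_i=x_i^TKRx_{i+1}.$$

For a real solution $f$ of (1), define

$$\Psi_i=\sigma^2U_{i+1}f_i^2-2\sigma Y_if_if_{i+1}+\sigma^2U_if_{i+1}^2 .$$

Equations (1) and (5) give two expressions for one vector:

$$w_i=f_iKx_{i+1}-\sigma f_{i+1}x_i=-(f_iKx_{i-1}-\sigma f_{i-1}x_i).$$

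Since $K^2R=I+\sigma^2R$, the quantity $w_i^TRw_i-f_i^2$ equals $\Psi_i$ by the first expression and $\Psi_{i-1}$ by the second. The coefficients $U_i,Y_i$ are periodic, so the monodromy preserves the binary form $\Psi_0$. Expanding in coordinates, its determinant is

$$\sigma^2(\sigma^2U_0U_1-Y_0^2)=\frac{\sigma^2(\sigma^2-\sigma^{*2})}{(a^2-\sigma^2)(b^2-\sigma^2)} .$$

A real $2\times2$ matrix of determinant one has trace of modulus at most $2$ if it preserves a definite form, and at least $2$ if it preserves an indefinite one. Lemma 2.1(iii) now identifies $E$, and $\sigma_+=1/\max E$. ∎

For $m\ge1$, define the *threshold* $c_m$ as the value of $\sigma_\epsilon$ at a point of $\mathcal M_m$. The sequence $(z_i)$ solves (1) with $\sigma=b$ and has multiplier $\epsilon$, so $c_m\le b$. By Lemmas 2.1 and 4.2, $c_m$ depends only on $a,b,n,m$:

$$\begin{aligned}
&n\text{ even:}&&c_m=\sigma_m;\\
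&n\text{ odd:}&&c_m\in(\sigma_m,b]\ \text{ is the unique solution of }\ \nu_{E(\sigma_m)}\big([1/c_m,1/\sigma_m]\big)=1/n .
\end{aligned} \tag{9}$$

The measure $\nu_{E(\sigma)}$ has the classical density $|s^2-t_0|/(\pi\sqrt{|\Pi(s)|})$, where

$$\Pi(s)=(s^2-a^{-2})(s^2-b^{-2})(s^2-\sigma^{-2}).$$

The constant $t_0$ is fixed by $\int_{1/a}^{1/b}(s^2-t_0)|\Pi(s)|^{-1/2}ds=0$, and $t_0=a^{-2}$ if $a=b$.

**Lemma 4.3.** *On $\mathcal M_m$, $m\ge1$, we have $H\ge0$ if and only if $c\le c_m$. If $c<c_m$, then $\ker H$ is one-dimensional.*

*Proof.* The tangent space is an orthogonal sum of $H$-invariant subspaces. One consists of the fields $f_i\tau_i$ with $f$ periodic, and on it the form of $H$ is $L_{\sigma_m}$. This form is nonnegative with a one-dimensional kernel, because $\sigma_m=\sigma_+$.

The others consist of the fields $f_ie$, where $f$ has multiplier $\epsilon$ and $e$ runs over an orthonormal eigenbasis of the complement of $e_1,e_2$. If $Ke=\beta e$, the form is $L_\beta$. The largest such $\beta$ is $c$, so Lemma 2.1(i) applies. ∎

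A similar splitting exists at nonplanar critical points.

**Lemma 4.4.** *Let $x\in\mathcal D$ with all $\lambda_i>0$, and let $\mu_1\ge\dots\ge\mu_d>0$ be the singular values of $B_0$. There are orthonormal bases $N_i^1,\dots,N_i^d$ of the complexified spaces $T_i$ such that each sequence $N^l$ has a multiplier of modulus one and*

$$B_i^TN_i^l=\mu_lN_{i+1}^l,\qquad B_iN_{i+1}^l=\mu_lN_i^l. \tag{10}$$

*Consequently $H$ is the orthogonal sum of the forms $L_{\mu_l}$, each taken on sequences with some multiplier of modulus one.*

*Proof.* The maps $B_i$ are invertible by Lemma 3.3. At any state,

$$B_iB_i^T=P_iK^2P_i-p_ip_i^T,\qquad B_{i-1}^TB_{i-1}=P_iK^2P_i-q_iq_i^T. \tag{11}$$

On $\mathcal D$ these two operators coincide, since $q_i=-p_i$. Therefore $\mu^{-1}B_i^T$ maps the $\mu^2$-eigenspace of $B_iB_i^T$ isometrically onto that of $B_{i+1}B_{i+1}^T$.

After $n$ steps we obtain an orthogonal map of each eigenspace of $B_0B_0^T$ to itself. Choose the $N_0^l$ to be orthonormal eigenvectors of these maps, and transport them. This gives (10), and hence

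$$\big(H(fN^l)\big)_i=(\lambda_if_i-\mu_lf_{i-1}-\mu_lf_{i+1})N_i^l .$$

The multiplier of $f$ is fixed by requiring $fN^l$ to have multiplier $\epsilon$. ∎

**Proposition 4.5.** *Suppose that $n$ is odd, or that $c\ne c_m$ for all $m\in\mathcal I_n$ with $m\ge2$. If $x\in\mathcal D$ and $H\ge0$, then $x\in\mathcal M_0$, or $x\in\mathcal M_m$ for some $m\ge1$ with $c\le c_m$.*

*Proof.* The diagonal blocks of $H$ are $\lambda_iI$, so $\lambda_i\ge0$. If $\lambda_i=0$, semidefiniteness forces the off-diagonal block $B_i$ to vanish. This contradicts Lemma 3.3 because $d\ge2$. Thus all $\lambda_i>0$.

By (5), the space $W=\operatorname{span}\{x_i\}$ is invariant under $K^{-1}$, hence under $K$. Choose an orthonormal eigenbasis of $W$, with eigenvalues $\alpha_1\ge\dots\ge\alpha_r$. The $r$ coordinate sequences of $x$ are linearly independent, have multiplier $\epsilon$, and solve (1) with $\sigma=\alpha_1,\dots,\alpha_r$. Hence $\alpha_r\ge\sigma_\epsilon$.

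If $e\perp W$ is an eigenvector with eigenvalue $\beta$, testing $H$ on the fields $f_ie$ gives $\beta\le\sigma_\epsilon$. So $\alpha_1,\dots,\alpha_r$ are the $r$ largest eigenvalues of $K$.

*Case 1: $r=1$.* Here $x_i=\pm e_1$, and $\lambda_i>0$ forces $x_{i+1}=x_i$. Thus $n$ is even and $x\in\mathcal M_0$.

*Case 2: $r=2$.* The point is principal. Testing $H$ on the fields $f_i\tau_i$ gives $\sigma^*\le\sigma_+\le b$. If $\sigma^*=b$, Lemma 4.2 gives $a=\sigma_+=b$. Then $(y_i)$ and $(z_i)$ are independent solutions of (1) at $\sigma_+$ with multiplier $\epsilon$, contrary to Lemma 2.1(i),(ii). So $\sigma^*<b$, and Lemmas 4.1 and 4.3 give the conclusion.

*Case 3: $r\ge3$.* We show that $n$ is even and that $c$ is a threshold, which is excluded. Replace $\mathbb R^{d+1}$ by $W$ and apply Lemma 4.4 there.

Choose a unit vector $v$ in the span of the first three eigenvectors such that $v\perp x_1$ and $Kv\perp x_0$. Then $B_0v=Kv$, so $\mu_1\ge\|Kv\|\ge c$. If $\|Kv\|=c$, then $Kv=cv$. The sequence $v^Tx_i$ would solve (1) and vanish at $i=0,1$, hence everywhere. This is impossible for $v\in W$. Together with Lemma 2.1(i), we obtain

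$$c<\mu_1\le\sigma_- .$$

The third coordinate of $x$ solves (1) at $\sigma=c<\sigma_-$, so it cannot be antiperiodic. Thus $n$ is even, and $c=\sigma_+$ by Lemma 2.1(ii). By the same statement, no other coordinate can have $\alpha_l\le\sigma_-$. Consequently

$$r=3,\qquad c=\sigma_+<\mu_1\le\sigma_-<b. \tag{12}$$

Suppose that $\mu_1>\mu_2$. Then $N^1,N^2$ can be taken real, with multipliers $\pm1$. For $v,w\in T_{i+1}$,

$$\det(B_iv,B_iw,x_i)=\det(Kv,Kw,x_i)=abc\,\ell_i\det(v,w,x_{i+1}).$$

Since $\ell_i>0$, the frames $(N_i^1,N_i^2,x_i)$ all have the same orientation. The two multipliers are therefore equal. As $L_{\mu_1}\ge0$ and $\mu_2<\mu_1$, the block $L_{\mu_2}$ is definite.

Now $Hp=0$ implies that $p_i=-q_i$ is orthogonal to $N_i^2$ for all $i$. Equivalently, $KN_i^2$ is orthogonal to $x_{i\pm1}$. The projections in (10) can then be dropped:

$$KN_i^2=\mu_2N_{i+1}^2,\qquad KN_{i+1}^2=\mu_2N_i^2 .$$

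Subtracting gives $(K+\mu_2I)(N_i^2-N_{i+1}^2)=0$. So $N^2$ is a constant nonzero vector of $W$ orthogonal to every $x_i$, a contradiction.

Hence $\mu_1=\mu_2=:\mu$. By (11), the form of $K^2-\mu^2I$ on the plane $T_i$ equals that of $p_ip_i^T$, which is singular. Some nonzero $v\perp x_i$ therefore has $(K^2-\mu^2I)v$ parallel to $x_i$. By (12) this matrix is invertible on $W$, so

$$x_i^T(K^2-\mu^2I)^{-1}x_i=0.$$

Let $y_i,z_i$ be the first two coordinates of $x_i$. Eliminating the third by $\|x_i\|=1$ gives

$$A_1^2y_i^2+A_2^2z_i^2=1,\qquad A_1^2=\frac{a^2-c^2}{a^2-\mu^2},\quad A_2^2=\frac{b^2-c^2}{b^2-\mu^2}.$$

Thus $\tilde x_i=A_1y_ie_1+A_2z_ie_2$ is a principal point with the same coefficients $\lambda_i$. For it, $\sigma_+=c<b$, so $\sigma^*=c$ by Lemma 4.2. Lemma 4.1 gives $c=\sigma_m=c_m$ for some even $m\ge2$. ∎

**Lemma 4.6.** *For even $n$ we have $b>c_2>c_4>\cdots$, and the set of maximizers of $V$ is $\mathcal M_0$. For odd $n$ we have $b=c_1>c_3>\cdots$, and the set of maximizers is $\mathcal M_1$.*

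*Proof.* For even $n$, the ordering follows from Lemma 3.4. Also $h_i\le a$, with equality only if $x_i=x_{i+1}$ is an eigenvector for $a$.

Let $n$ be odd and $m<m'$. Then $E(\sigma_m)\subsetneq E(\sigma_{m'})$, and the two sets agree on $I=[-1/c_m,1/c_m]$. By (2) and (9),

$$\nu_{E(\sigma_{m'})}(I)<\nu_{E(\sigma_m)}(I)=1-2/n .$$

Hence $c_{m'}<c_m$.

The function $V$ is constant along each curve of critical points, so it takes a single value $V_m$ on $\mathcal M_m$. This value depends only on $a,b,n,m$. Apply Proposition 4.5 to a maximizer for the auxiliary gain $\operatorname{diag}(a,b,b)$. It lies in some $\mathcal M_m$ with $c_m\ge b$. The thresholds are at most $b$ and strictly decreasing, so $m=1$ and $c_1=b$.

For that gain, the other $\mathcal M_m$ are not maximizers, by Lemma 4.3. Thus $V_1>V_m$ for $m\ge3$. For the original gain, Proposition 4.5 again places every maximizer in some $\mathcal M_m$, so the maximizers form $\mathcal M_1$. ∎

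**Theorem 4.7.** *Under Assumption 3.1, the set $\mathcal M_0$ for even $n$, and the set $\mathcal M_1$ for odd $n$, is asymptotically stable. For $m\in\mathcal I_n$ with $m\ge2$, the set $\mathcal M_m$ is asymptotically stable if $c<c_m$ and unstable if $c>c_m$.*

*Proof.* Each $\mathcal M_m$ is compact and invariant. Let $V_m$ be the value of $V$ on it.

In the cases claimed to be stable, $V<V_m$ at all nearby points outside $\mathcal M_m$. For $m\le1$ this is Lemma 4.6. For $m\ge2$, Lemma 4.3 shows that each closed curve $u\mapsto(\gamma(u+i\delta))_i$ is a nondegenerate critical manifold of maxima, so the Morse–Bott lemma applies. There are finitely many critical values, so Lemma 3.2 gives asymptotic stability.

If $c>c_m$, Lemma 4.3 provides states arbitrarily close to $\mathcal M_m$ with $V>V_m$. Along their trajectories $V$ tends to a larger critical value. They therefore leave a fixed neighborhood of $\mathcal M_m$. ∎

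## 5 Almost global convergence

It remains to show that the critical points where $H$ has a negative eigenvalue attract only a null set. On the directed ring these points are generally moving, and $\mathcal D$ need not be a manifold. We therefore use a Chetaev-type function for the separation between two trajectories. The first ingredient is proved in the Appendix.

**Lemma 5.1.** *If $x\in\mathcal D$ and $V(x)>0$, then $\langle\xi,B\xi\rangle>0$ for every nonzero $\xi\in\ker H$.*

Let $\mathsf h$ and $\mathsf h_-$ be the operators multiplying $\xi_i$ by $h_i$ and $h_{i-1}$. For $\theta\in\mathbb R$ put

$$H_\theta=\Lambda-\theta(B+B^T),\qquad J_\theta=\theta B-\mathsf h,\qquad J=J_1.$$

Along a trajectory, we write tangent vectors and operators in parallel orthonormal frames of the spaces $T_i$. The variational equation of the directed ring is then $\dot\xi=J\xi$.

**Lemma 5.2.** *Along the directed ring, $\dot B=O(\|g\|)$, and for each fixed $\theta$,*

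$$\dot H_\theta=-H_\theta^2-H_\theta J_\theta-J_\theta^TH_\theta+O(\|g\|). \tag{13}$$

*If $V$ has a positive limit along a trajectory, then $H$ has constant rank on its $\omega$-limit set.*

*Proof.* A parallel vector $v\in T_i$ satisfies $\dot v=-(p_i^Tv)x_i$. For parallel $v\in T_i$ and $w\in T_{i+1}$, it follows that

$$\tfrac d{dt}\,v^TKw=-(v^Tp_i)(g_{i+1}^Tw).$$

So $\dot B=O(\|g\|)$. Next, $\dot h_i=\|p_i\|^2-\|q_{i+1}\|^2+O(\|g\|)$ and $\|p_i\|^2-\|q_i\|^2=O(\|g\|)$. With (6), this gives

$$\dot\lambda_i=\|p_{i-1}\|^2-\|q_{i+1}\|^2+O(\|g\|)=h_i^2-h_{i-1}^2+O(\|g\|). \tag{14}$$

Thus $\dot H_\theta=\mathsf h^2-\mathsf h_-^2+O(\|g\|)$.

On the other hand, $H_\theta+J_\theta=\mathsf h_--\theta B^T$ and $\mathsf hB=B\mathsf h_-$. Therefore

$$(H_\theta+J_\theta)^T(H_\theta+J_\theta)-J_\theta^TJ_\theta=\mathsf h_-^2-\mathsf h^2+\theta^2(BB^T-B^TB).$$

The last term is $O(\|g\|)$ by (11), which proves (13).

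Since $\operatorname{tr}(H_\theta+2J_\theta)=0$, Jacobi's formula and (13) give $\frac d{dt}\det H_\theta=O(\|g\|)$. By Lemma 3.2, $\det H_\theta$ converges for every $\theta$. The polynomial $\theta\mapsto\det H_\theta$ is thus the same at all points of the limit set.

Now $H_\theta=H+(1-\theta)(B+B^T)$, and $B+B^T$ is definite on $\ker H$ by Lemma 5.1. Taking a Schur complement shows that the polynomial vanishes at $\theta=1$ to order exactly $\dim\ker H$. ∎

On $\mathcal D$, equation (14) is the periodic dressing chain of Veselov and Shabat [13].

**Proposition 5.3.** *For almost every initial state, the $\omega$-limit set contains a point of $\mathcal D$ at which $H\ge0$.*

*Proof.* On the undirected ring every trajectory converges, by Lemma 3.2. A critical point where $H$ has a negative eigenvalue is linearly unstable. Orbits that stay near it lie in a center-stable manifold of positive codimension [18, Thm. III.7]. A countable cover of these critical points proves the claim. From now on the ring is directed.

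*Step 1: nonpositive levels.* Let $Z$ be the compact set of states along whose trajectories $V\le0$ for all $t\ge0$. Since $V$ is nondecreasing, $Z$ is invariant in both time directions. The divergence of the vector field is $\operatorname{tr}J=-d\cdot V$. Differentiating the volume of the image of $Z$ under the flow gives $\int_ZV=0$. As $V\le0$ on $Z$ and $\{V=0\}$ is null, $Z$ is null.

*Step 2: reduction to a compact set.* For a critical value $V^*>0$ and a rational $\kappa>0$, let $\Sigma$ be the set of $x\in\mathcal D$ such that $V(x)=V^*$, $H$ has an eigenvalue at most $-\kappa$, and $H$ has no eigenvalue in $(-\kappa,0)$. These sets are compact and countable in number.

Consider a limit set at a positive level that contains no point with $H\ge0$. By Lemma 5.2 and compactness, the nonzero eigenvalues of $H$ on it are bounded away from zero. Hence it lies in one of the sets $\Sigma$. It suffices to show that a fixed $\Sigma$ attracts only a null set.

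*Step 3: an expanding cone.* By Lemma 5.1 and compactness, there are $M,C_1>0$ such that, over $\Sigma$,

$$\Phi(\xi):=\langle\xi,B\xi\rangle+M\|H\xi\|^2\ge C_1\|\xi\|^2.$$

At points of $\mathcal D$, derivatives along $\dot\xi=J\xi$ satisfy

$$\tfrac d{dt}\langle\xi,H\xi\rangle=-\|H\xi\|^2,\qquad \tfrac d{dt}(H\xi)=-(H+J^T)H\xi,\qquad \tfrac d{dt}\langle\xi,B\xi\rangle=-\langle B^T\xi,H\xi\rangle .$$

The first two identities follow from (13). For the third, write the derivative as $\langle J\xi,B\xi\rangle+\langle B^T\xi,J\xi\rangle$. Use $J=B-\mathsf h$ in the first term and $J=\mathsf h_--B^T-H$ in the second. The remaining terms cancel because $\mathsf hB=B\mathsf h_-$ and $BB^T=B^TB$.

In particular, $|\dot\Phi|\le C_2\|\xi\|\|H\xi\|$ over $\Sigma$. For $\eta>0$ set

$$G(\xi)=-\langle\xi,H\xi\rangle-\eta\,\Phi(\xi).$$

If $x\in\Sigma$ and $G(\xi)\ge0$, the spectral gap gives

$$\|H\xi\|^2\ge-\kappa\langle\xi,H\xi\rangle\ge\kappa\eta C_1\|\xi\|^2 ,$$

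while
$$\dot G\ge\|H\xi\|\,\big(\|H\xi\|-\eta C_2\|\xi\|\big).$$

Fix $\eta$ so small that $\eta C_2<\sqrt{\kappa\eta C_1}$ and that $G$ takes positive values on every tangent space over $\Sigma$. On the cone $G\ge0$, both $\dot G$ and $-\langle\xi,H\xi\rangle$ are then bounded below by a positive multiple of $\|\xi\|^2$.

*Step 4: separation of trajectories.* For two nearby trajectories $x(t),x'(t)$, put $\xi=\exp_x^{-1}x'$. Uniformly on the state space,

$$\dot\xi=J\xi+O(\|\xi\|^2),\qquad V(x')=V(x)+\langle g,\xi\rangle-\tfrac12\langle\xi,H\xi\rangle+O(\|\xi\|^3).$$

By Step 3 and compactness, there are a closed neighborhood $\mathcal U$ of $\Sigma$ and constants $r_0,C_3>0$ with the following properties. At each $x\in\mathcal U$ the form $G$ takes positive values. If $x\in\mathcal U$, $\|\xi\|\le r_0$ and $G(\xi)\ge0$, then

$$\dot G\ge C_3\|\xi\|^2,\qquad V(x')\ge V(x)-\|g\|\|\xi\|+C_3\|\xi\|^2. \tag{15}$$

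Keeping $r_0$ and $C_3$, shrink $\mathcal U$ so that $|V-V^*|+r_0\|g\|<C_3r_0^2$ on it.

Let $Z'$ be the closed set of states whose forward orbits stay in $\mathcal U\cap\{V\le V^*\}$. Suppose that $x,x'\in Z'$ have $\|\xi\|<r_0$ and $G(\xi)>0$. By (15), $G$ grows exponentially until $\|\xi\|=r_0$. At that time $V(x'(t))>V^*$, a contradiction.

Thus, near each of its points, $Z'$ misses an open cone with vertex at that point. It has no Lebesgue density points and is null. Every trajectory that approaches $\Sigma$ lies in $Z'$ at some integer time, so the initial states of such trajectories form a null set. ∎

**Theorem 5.4.** *Let $n\ge3$, $d\ge2$, and let Assumption 3.1 hold. Suppose that $c\ne c_m$ for all $m\in\mathcal I_n$ with $m\ge2$, where $c_m$ is given by (9). Then almost every trajectory of (4) approaches one of the asymptotically stable sets*

$$\mathcal M_m,\qquad m\in\mathcal I_n,\quad m\le1\ \text{ or }\ c<c_m .$$

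*On the undirected ring the trajectory converges to a single configuration. On the directed ring $\mathcal M_0$ is static, and the other sets consist of the periodic motions*

$$\Gamma_i(t)=(-1)^i\,\gamma\Big(u+i\delta+t\sqrt{a^2-\sigma_m^2}\Big).$$

*Proof.* By Propositions 5.3 and 4.5, for almost every initial state the limit set meets one of the listed sets. That set is asymptotically stable by Theorem 4.7, so the trajectory approaches it. The last two statements follow from Lemmas 3.2 and 4.1, and from $p=0$ on $\mathcal M_0$. ∎

**Corollary 5.5.** *Let Assumption 3.1 hold, and let $m_0\in\{0,1\}$ be the parity of $n$.*

*(i) For $n=3,4,5$, the set $\mathcal M_{m_0}$ is almost globally stable for every $K$.*

*(ii) For $n\ge6$, it is almost globally stable if $c>c_{m_0+2}$, and it is not if $c<c_{m_0+2}$.*

*(iii) It is almost globally stable for all $n\ge3$ if and only if $b=c$. If $b>c$, every $\mathcal M_m$ with $m\in\mathcal I_n$ and $m<n\rho(c)$ is asymptotically stable, so almost global stability fails for all $n>3/\rho(c)$.*

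*Proof.* For $n\le5$ we have $\mathcal I_n=\{m_0\}$, which gives (i). The sets $\mathcal M_m$ are pairwise disjoint, so (ii) follows from Lemma 4.6 and Theorems 4.7 and 5.4. If $b=c$, then $c>c_m$ for all $m\ge2$. If $b>c$ and $1\le m<n\rho(c)$, then $c<\sigma_m\le c_m$. ∎

**Remark 5.6.** We do not determine the almost global behavior when $c=c_m$ for some $m\ge2$. For even $n$, this equality says that $\operatorname{cn}\delta=c/a$ and $\operatorname{dn}\delta=b/a$. These are the parameters at which the nonplanar helices of [7] close up, which explains the exception in Proposition 4.5. Away from the thresholds, the sets listed in Theorem 5.4 are exactly the local minima of the antiferromagnetic XYZ energy $\sum_i\Gamma_i^TK\Gamma_{i+1}$.

## 6 Examples

**Three agents.** Take $n=3$ and $u=0$. Then $x_1=\gamma(\delta)$ and $x_2=-\gamma(-\delta)$, so the definition of $\sigma^*$ gives

$$b\operatorname{sn}^2\delta-a\operatorname{cn}^2\delta=a\operatorname{cn}\delta .$$

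Hence $\sigma_1=ab/(a+b)$. For $K=\operatorname{diag}(2,1,c)$ with $0<c<1$, almost every trajectory approaches the triangles inscribed in the equator and circumscribed about the ellipse with semi-axes $2/3$ and $1/3$. Only finitely many rotations commute with this $K$. The undirected ring nevertheless has a continuum of stable triangles, and the directed ring passes through them periodically.

**A one percent anisotropy.** If $a=b=1$, then $k=0$ and $\nu_{E(\sigma)}$ is the arcsine law. Formula (9) becomes

$$c_m=\cos\frac{m\pi}n\quad(n\text{ even}),\qquad c_m=\frac{\cos(m\pi/n)}{\cos(\pi/n)}\quad(n\text{ odd}).$$

For $K=\operatorname{diag}(1,1,0.99)$, the antipodal formation is almost globally stable for even $n\le44$ and for no larger even $n$. The cyclic formation is almost globally stable for odd $n\le61$ and for no larger odd $n$. For $K=\operatorname{diag}(1.01,1,1)$, in contrast, the formation selected by parity is almost globally stable for every $n\ge3$.

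## 7 Conclusions

Several features of the ring formations need no rotational symmetry. For every symmetric positive definite gain, an even ring has a stable antipodal formation, and an odd ring has a stable continuous family of polygons on a great circle. The directed odd ring circulates along that family, whose existence comes from Poncelet's porism.

Uniqueness of the attractor is more fragile. It holds for all ring sizes exactly when the second and third largest gains agree. Otherwise the number of stable formations grows linearly with the size of the ring. The behavior exactly at the thresholds remains open.

## Appendix A Proofs

### A.1 Proof of Lemma 3.4

Put $w_k(\phi)=(1-k^2\sin^2\phi)^{-1/2}$ and $\phi_0=\arccos(\sigma/a)$, so that

$$2\rho=\int_0^{\phi_0}w_k\Big/\int_0^{\pi/2}w_k .$$

This ratio is strictly increasing in $\phi_0$. It is nonincreasing in $k$, because $w_{k_2}/w_{k_1}$ is nondecreasing on $[0,\pi/2]$ when $k_2\ge k_1$. As $\sigma$ increases, $\phi_0$ decreases and $k$ does not decrease. Thus the continuous function $\rho$ is strictly decreasing.

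As $\sigma\to0$, we have $\phi_0\to\pi/2$ and $\rho\to\frac12$. As $\sigma\to b$, either $a=b$ and $\phi_0\to0$, or $a>b$ and the denominator diverges while the numerator stays bounded. In both cases $\rho\to0$. ∎

### A.2 Proof of Lemma 5.1

The equation $H\xi=0$ reads

$$P_iK(\xi_{i-1}+\xi_{i+1})=\lambda_i\xi_i, \tag{16}$$

and it implies $2\langle\xi,B\xi\rangle=\sum_i\lambda_i\|\xi_i\|^2$. Also $2V=\sum_i\lambda_i$. We prove the following by induction on $n\ge1$, allowing either multiplier $\epsilon=\pm1$: if $x$ and a tangent field $\xi\ne0$ satisfy (5) and (16), and $\sum_i\lambda_i>0$, then $\sum_i\lambda_i\|\xi_i\|^2>0$.

Some $\lambda_i$ is positive. By Lemma 3.3, whose proof uses only (5), no $\ell_i$ vanishes and every $B_i$ is invertible. In particular, $(\xi_0,\xi_1)$ determines $\xi$ and is nonzero.

If no $\lambda_i$ vanishes, Lemma 3.3 shows that all are positive, and the claim holds. This covers $n\le2$, where all $\lambda_i$ are equal.

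Otherwise $n\ge3$, and after shifting indices we may assume $\lambda_{n-1}=0$. Then $x_n=-x_{n-2}$ by (5). Equation (16) gives $B_{n-1}(\xi_{n-2}+\xi_n)=0$, so $\xi_n=-\xi_{n-2}$.

Keep the terms with indices $1,\dots,n-2$, and extend them to sequences $x',\xi'$ of period length $n-2$ and multiplier $-\epsilon$. Then $x_0'=x_0$ and $x'_{n-1}=-x_{n+1}$, and likewise for $\xi'$. Equations (5) and (16) are unchanged at the indices $1,\dots,n-3$. Subtracting the old equations at $n$ from those at $n-2$ shows that they also hold at $n-2$, with

$$\lambda'_{n-2}=\lambda_{n-2}+\lambda_n .$$

The sums $\sum_i\lambda_i$ and $\sum_i\lambda_i\|\xi_i\|^2$ are unchanged, and so is the pair $(\xi_0,\xi_1)$. The induction hypothesis completes the proof. ∎
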